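\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{SpecMuon as a Projection of the Gradient:\\ A Short Proof of Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SpecMuon optimizer of Lu, Zhang and Lin weights the singular directions of a matrix gradient by relaxed scalar auxiliary variables (RSAV). Their main theorem asserts monotone decay of the loss, vanishing gradients, and a linear rate under the Polyak--\L{}ojasiewicz condition. We observe that, with the step size of that theorem, the update is a fixed multiple of an orthogonal projection of the gradient. All three conclusions then follow from a single application of the descent inequality. The theorem cannot be proved exactly as printed: its rate contains a spurious factor, the endpoint $\tau=2$ of the step range fails, and its alignment constant must be uniform along the iterates. We prove the corrected statement, with the sharp rate, and show by counterexamples that each correction is necessary. A second short argument removes the alignment hypothesis when $\tau\le2\psi$, where $\psi$ is the relaxation tolerance. For the usual choice $\psi=0.95$ this covers every $\tau\le1.9$.
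\end{abstract}

\section{Introduction}

Optimizers that act on the singular directions of a gradient are now widely used to train networks with matrix parameters. Muon~\cite{muon} gives all these directions the same weight. SpecMuon, introduced by Lu, Zhang and Lin~\cite{LZL} for physics-informed learning, assigns the weights through the scalar auxiliary variable method~\cite{SXY} and its relaxation~\cite{JZZ}.

The main guarantee for SpecMuon is \cite[Theorem~3.6]{LZL}, and we know of no other proof of it. The argument there starts from a descent theorem for one mode, sums over the modes, and minimizes a quadratic. It then uses a lower bound on the energy, the Cauchy--Schwarz inequality and a summation over iterations to reach stationarity, followed by a separate angle computation for the rate.

However, two steps of that argument are incorrect. The energy cancels when the step size is substituted, yet it is kept in the estimate and ends up in the rate. Also, Cauchy--Schwarz bounds the guaranteed decrease from above, whereas stationarity requires a bound from below.

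The present proof treats the update as one matrix instead of a collection of modes. That matrix is a multiple of the projection of the gradient onto a line, and the auxiliary variables only select the line. What remains is the classical one-step computation of Polyak~\cite{Polyak,KNS} and Zoutendijk \cite[Theorem~3.2]{NW}, for which we claim no novelty.

This paper contributes the following:
\begin{itemize}
\item \textbf{Short Proof:} Theorem~\ref{thm:main} derives the three conclusions, in corrected form, from one identity and one inequality. It uses no result of \cite{LZL}.
\item \textbf{Explicit Alignment:} Theorem~\ref{thm:align} shows that for $\tau\le2\psi$ the alignment constant is at least $1/(d+2\tau)$, where $d$ is the smaller matrix dimension. In \cite[Remark~3.7]{LZL} the size of this constant is discussed only empirically.
\item \textbf{Necessity of the Corrections:} Two examples refute the printed statement at each point where ours departs from it. They are not needed for the proofs.
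\end{itemize}

Section~2 recalls the closest earlier work. Section~3 defines the iteration and proves the theorems. Section~4 gives the counterexamples, and Section~5 concludes.

\section{Background and Related Work}

As in \cite[Section~3.3]{LZL}, the problem is to minimize a differentiable loss $f:\mathbb R^{m\times n}\to\mathbb R$. Inner products and norms are Frobenius, and $d=\min\{m,n\}$.

\subsection{Muon and reweighted spectral steps}

Write the singular value decomposition of a gradient as
\[
G=\sum_{i=1}^d\sigma_iQ_i,\qquad Q_i=u_iv_i^\top,\qquad
\sigma_1\ge\dots\ge\sigma_d\ge0,\qquad \langle Q_i,Q_j\rangle=\delta_{ij}.
\]
Muon without momentum moves along $-\sum_iQ_i$. Lau, Long and Su \cite[Theorem~3.2]{LLS} scale this direction by the nuclear norm of $G$ and obtain a linear rate under the Polyak--\L{}ojasiewicz (PL) condition. Their step is the case of \eqref{eq:proj} below with equal weights, no truncation and $\tau=1$. Truncated directions with equal weights are studied in \cite[Appendix~F]{SLOR}.

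The closest work to Theorem~\ref{thm:main} is that of Shumaylov et al.\ \cite[Theorem~2.3]{Shum}. They consider steps $-\alpha\langle G,D\rangle D$, where $D$ is a positive combination of the $Q_i$, and prove $\liminf_k\|G^k\|=0$ under assumed bounds on the alignment and size of $D$. Our identity \eqref{eq:proj} puts SpecMuon in this form.

\subsection{Auxiliary variables and relaxation}

The scalar auxiliary variable method~\cite{SXY} evolves a scalar $r$ that approximates $\sqrt{f+\kappa}$. The relaxation of Jiang, Zhang and Zhao~\cite{JZZ} moves $r$ as close to $\sqrt{f+\kappa}$ as a dissipation inequality allows. Liu, Shen and Zhang~\cite{LSZ} interpret a scheme of this kind as a line search method.

Convergence proofs for these schemes usually need to keep $r$ away from zero. For coordinatewise variables and small steps this is done by Liu and Tian~\cite{LT} and by Zhang, Zhang, Shen and Lin \cite[Theorems~3.3 and~3.6]{ERSAV}. The latter accumulate error estimates along the trajectory and deduce a linear rate. In Theorem~\ref{thm:align} nothing accumulates, because the relaxation restores $r=\sqrt{f+\kappa}$ exactly. Such exact restoration has been observed numerically for a different scheme~\cite{ZS}.

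\section{Methodology}

\subsection{The Muon--RSAV iteration}

We use the iteration analyzed in \cite{LZL}, which has no momentum or gradient normalization. Fix a shift $\kappa>0$, a number of modes $1\le k_r\le d$, a tolerance $\psi\in(0,1)$ and a step scale $\tau\in(0,2]$. Put
\[
f_k=f(W^k),\qquad E^k=\sqrt{f_k+\kappa},\qquad G^k=\nabla f(W^k),
\]
and start from $r_i^0=E^0$ for $i\le k_r$. If $G^k=0$, the sequence is constant from then on, and quantities attached to a step refer only to steps with $G^k\ne0$.

Within a step we omit the index $k$. With $p=\min\{k_r,\operatorname{rank}G\}$, the predictor and the update are
\begin{equation}\label{eq:update}
\tilde r_i=\frac{r_i}{1+\eta\sigma_i/(2E^2)},\qquad
W^{k+1}=W^k-\frac{\eta}{E}\sum_{i\le p}\tilde r_iQ_i .
\end{equation}
The step size $\eta>0$ is the one that defines $\tau$ in the proof of \cite[Theorem~3.6]{LZL}:
\begin{equation}\label{eq:step}
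\eta=\tau\,\frac{E}{L}\,\frac{S_1}{S_2},\qquad
S_1=\sum_{i\le p}\tilde r_i\sigma_i,\qquad S_2=\sum_{i\le p}\tilde r_i^2,
\end{equation}
where $L$ is the smoothness constant in (A1) below. Since $\tilde r_i$ depends on $\eta$, this is an equation for $\eta$. The theorems concern any sequence that satisfies it, and Remark~\ref{rem:exist} treats solvability.

The relaxation sets $r_i^{k+1}=\xi_i\tilde r_i+(1-\xi_i)E^{k+1}$, with the least $\xi_i\in[0,1]$ such that
\begin{equation}\label{eq:relax}
(r_i^{k+1})^2\le B_i^2:=\tilde r_i^2+(r_i-\tilde r_i)^2+\psi D_i,
\qquad D_i=\frac{\eta\sigma_i\tilde r_i^2}{E^2}.
\end{equation}
The predictor and the relaxation both preserve positivity. Hence the alignment
\[
\gamma_k=\frac{S_1^2}{S_2\,\|G\|^2}
\]
is positive. The analysis in \cite{LZL} takes the retained modes to exhaust $G$. In that case $\gamma_k=\cos^2\angle(\tilde r,\sigma)$, which is the quantity called $c_0$ there. Our definition also allows truncation.

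\subsection{Analysis of the algorithm}

The assumptions are those of \cite{LZL}.
\begin{enumerate}
\item[(A1)] \textbf{Smoothness.} The gradient is $L$-Lipschitz, so that
$f(X-\Delta)\le f(X)-\langle\nabla f(X),\Delta\rangle+\frac L2\|\Delta\|^2$.
\item[(A2)] \textbf{Lower bound.} $f_*=\inf f>-\infty$ and $\underline E=\sqrt{f_*+\kappa}>0$.
\item[(A3)] \textbf{PL condition.} For some $\mu>0$ and all $X$, $\|\nabla f(X)\|^2\ge2\mu\,(f(X)-f_*)$.
\end{enumerate}
Under (A1)--(A3), the printed theorem asserts for every $\tau\in(0,2]$ that $f_k$ is nonincreasing and convergent, that $G^k\to0$, and that $f_k-f_*$ contracts by the factor $1-\rho$, where
\begin{equation}\label{eq:printed}
\rho=2\underline E\cdot\frac{\tau(2-\tau)\,c_0\,\mu}{L}\in(0,1].
\end{equation}
Section~4 shows that this rate fails when $\underline E>1/2$, that $G^k\to0$ fails at $\tau=2$, and that $G^k\to0$ can fail if $c_0$ is allowed to depend on $k$. The next theorem makes these three corrections and imposes no other restriction.

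\begin{theorem}[Convergence and linear rate]\label{thm:main}
Assume (A1)--(A2). Let the iterates satisfy \eqref{eq:update}--\eqref{eq:step} with $\tau\in(0,2]$ and arbitrary relaxation coefficients $\xi_i\in[0,1]$.
\begin{enumerate}
\item[(i)] The sequence $f_k$ is nonincreasing and convergent.
\item[(ii)] If $\tau<2$ and $\gamma_k\ge c_0>0$ for all $k$, then $\|G^k\|\to0$.
\item[(iii)] If (A3) holds, then
\[
f_{k+1}-f_*\le(1-\rho_k)(f_k-f_*),\qquad \rho_k=\frac{\tau(2-\tau)\,\gamma_k\,\mu}{L},
\]
and $\rho_k\in(0,1]$ for $\tau<2$. In particular, under the hypotheses of (ii), $f_k\to f_*$ linearly with $\rho=\tau(2-\tau)c_0\mu/L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R=\sum_{i\le p}\tilde r_iQ_i$. By orthonormality $S_1=\langle G,R\rangle$ and $S_2=\|R\|^2$, so the update is
\begin{equation}\label{eq:proj}
W^{k+1}=W^k-\frac\tau L\,P,\qquad P=\frac{\langle G,R\rangle}{\|R\|^2}\,R .
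\end{equation}
Here $P$ is the orthogonal projection of $G$ onto the line spanned by $R$, and $\langle G,P\rangle=\|P\|^2=\gamma_k\|G\|^2$. Thus (A1) gives
\begin{equation}\label{eq:descent}
f_k-f_{k+1}\ \ge\ \frac{\tau(2-\tau)}{2L}\,\gamma_k\,\|G^k\|^2 .
\end{equation}
The right side is nonnegative and $f_k\ge f_*$, which proves (i). The left side therefore tends to zero, which proves (ii). Inserting (A3) on the right proves (iii), where $\rho_k\le1$ because $f_{k+1}\ge f_*$ and, as $G^k\neq0$, $f_k>f_*$.
\end{proof}

\begin{remark}
For $\underline E\le1/2$, part (iii) implies the printed rate \eqref{eq:printed}, and it improves that rate when $\underline E<1/2$. The proof never uses the formula for $\tilde r_i$. It therefore also applies if the predictors are computed with a trial step and held fixed in \eqref{eq:step}. It applies as well when the modes of several matrix blocks are pooled under one step size, since they remain orthonormal.
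\end{remark}

This completes the proof of the main theorem. The next result goes beyond \cite{LZL} by supplying a value of $c_0$. We need the standard bound
\begin{equation}\label{eq:grad}
\|G^k\|^2\le2L(f_k-f_*)<2L(E^k)^2,
\end{equation}
which follows from (A1) with $\Delta=G^k/L$ and from (A2).

\begin{theorem}[Exact relaxation and uniform alignment]\label{thm:align}
Assume (A1)--(A2). Let the iterates satisfy \eqref{eq:update}--\eqref{eq:relax} with $0<\tau\le2\psi$. Then, for every choice of $k_r$ and all $i,k$,
\[
r_i^k=E^k,\qquad \gamma_k\ge\frac1{d+2\tau}.
\]
Consequently $\|G^k\|\to0$, and under (A3)
\[
f_{k+1}-f_*\le\Bigl(1-\frac{\tau(2-\tau)\,\mu}{(d+2\tau)\,L}\Bigr)(f_k-f_*).
\]
\end{theorem}

\begin{proof}
Suppose that $r_i=E$ for all $i$ at step $k$, as is true for $k=0$. Put $w_i=\tilde r_i/E$ and $A=\langle G,W^k-W^{k+1}\rangle$. From \eqref{eq:update} and \eqref{eq:proj} we have $0<w_1\le w_i\le1$ and
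\begin{equation}\label{eq:A}
2E^2(1-w_i)=\eta\sigma_iw_i\le\sum_{j\le p}\eta\sigma_jw_j=A=\frac\tau L\,\gamma_k\|G\|^2 .
\end{equation}
The predictor gives $D_i=2\tilde r_i(r_i-\tilde r_i)$, hence $B_i^2=r_i^2-(1-\psi)D_i$. Moreover $D_i=\eta\sigma_iw_i^2\le A$. By \eqref{eq:descent} and $\tau\le2\psi$,
\[
(E^{k+1})^2\le E^2-\bigl(1-\tfrac\tau2\bigr)A\le E^2-(1-\psi)D_i=B_i^2 .
\]
So $\xi_i=0$ is admissible and $r_i^{k+1}=E^{k+1}$, which closes the induction.

Next, \eqref{eq:A} and \eqref{eq:grad} give $w_1\ge1-\tau\gamma_k$. Let $s=\sum_{i\le p}\sigma_i$. As the singular values are ordered, $\|G\|^2\le\sigma_1\sum_{i\le d}\sigma_i\le ds^2/p$. Since $S_1\ge Ew_1s$ and $S_2\le pE^2$,
\[
d\gamma_k\ \ge\ w_1^2\ \ge\ 2w_1-1\ \ge\ 1-2\tau\gamma_k .
\]
This is the bound on $\gamma_k$. The remaining claims follow from Theorem~\ref{thm:main}.
\end{proof}

The dependence on $d$ cannot be removed: one retained mode and $d$ equal singular values give $\gamma_k=1/d$.

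\begin{remark}[Solvability of the step rule]\label{rem:exist}
With $x_i=\eta\tilde r_i/E$, equation \eqref{eq:step} is equivalent to
\begin{equation}\label{eq:root}
\sum_{i\le p}x_i(Lx_i-\tau\sigma_i)=0 .
\end{equation}
As $\eta$ runs over $(0,\infty)$, each $x_i$ increases continuously from $0$ to $2Er_i/\sigma_i$. The sum is negative for small $\eta$, so a root exists if $2LEr_i>\tau\sigma_i^2$ for all $i\le p$. In the setting of Theorem~\ref{thm:align}, \eqref{eq:grad} guarantees this at every step provided $(\tau-1)(f_0-f_*)<\underline E^2$. This condition always holds for $\tau\le1$.
\end{remark}

\begin{remark}[A variant of the relaxation]
Inequality \eqref{eq:relax} is the defining rule in \cite[Section~2.2]{LZL}. The closed formula for $\xi$ printed after it omits the term $(r_i-\tilde r_i)^2$, as does \cite{ERSAV}. Theorem~\ref{thm:main} covers both versions. Theorem~\ref{thm:align} holds for the second version when $\tau\le\min\{1,2\psi\}$, because then
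\[
E^2-\tilde r_i^2-\psi D_i=\eta\sigma_iw_i\Bigl(\frac{1+w_i}2-\psi w_i\Bigr)
\le A\max\{\tfrac12,1-\psi\}\le\bigl(1-\tfrac\tau2\bigr)A ,
\]
so $\xi_i=0$ is again admissible.
\end{remark}

\section{Counterexamples}

The examples below show that the three corrections are necessary. Both use the explicit form of \eqref{eq:relax}, valid because $B_i\ge\tilde r_i$:
\begin{equation}\label{eq:min}
r_i^{k+1}=\min\{E^{k+1},B_i\},\qquad B_i^2=r_i^2-(1-\psi)D_i .
\end{equation}

\subsection{Toy example: a scalar quadratic}

Take $m=n=1$, $f(W)=W^2/2$ and $0<f_0<\kappa$. Then $L=\mu=\gamma_k=1$ and $\underline E=\sqrt\kappa$, and \eqref{eq:proj} gives
\[
W^{k+1}=(1-\tau)W^k,\qquad f_{k+1}=\bigl(1-\tau(2-\tau)\bigr)f_k .
\]
The rate in Theorem~\ref{thm:main} is attained. Hence \eqref{eq:printed} is false for every $\underline E>1/2$ and $\tau\in(0,2)$. For $\tau=2$ we get $W^k=(-1)^kW^0$, and the gradient does not tend to zero.

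It remains to check that these iterates exist. By Remark~\ref{rem:exist}, step $k$ is solvable if $r^k>\delta_k:=\tau f_k/E^k$, and then $r^k-\tilde r=\delta_k$. Since $f_k<\kappa$, we have $E^k>\delta_k$, which settles $k=0$. Since $f_k$ is nonincreasing, so is $\delta_k$, and \eqref{eq:relax} gives $B>\delta_k\ge\delta_{k+1}$. Thus $r^{k+1}>\delta_{k+1}$ by \eqref{eq:min}.

\subsection{Stalling without uniform alignment}

In the second example every $\gamma_k$ is positive, but the leading auxiliary variable decays too fast. We prescribe the iterates first and fit a loss to them afterwards, a standard device used for instance in \cite{PB}.

\begin{theorem}[Failure of stationarity]
Let $m=n=k_r=2$, $L=\tau=1$, $\kappa=1/4$ and $\psi=0.01$. There are a loss satisfying (A1)--(A3) and an infinite sequence satisfying \eqref{eq:update}--\eqref{eq:relax} such that $\|G^k\|\ge1$ for all $k$.
\end{theorem}

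\begin{proof}
\emph{The sequence.} Start from $E^0=r_1^0=r_2^0=500$. At step $k$ prescribe $\sigma_1=1$ and $\sigma_2=s_k:=10^{-6}r_1^k$. Solve \eqref{eq:step}, set
\[
x_k=\eta\tilde r_1/E,\qquad y_k=\eta\tilde r_2/E,\qquad (E^{k+1})^2=E^2-0.95\,x_k,
\]
and apply \eqref{eq:min}. We show by induction that this is well defined and that
\begin{equation}\label{eq:inv}
0<r_1\le r_2=E\le500,\qquad E\ge10+0.98\,r_1 .
\end{equation}
Assume \eqref{eq:inv} and drop the index. Equation \eqref{eq:root} reads $x^2+y^2=x+sy$. It has a root because $y\to2E^2/s>2$ as $\eta\to\infty$. At a root, $0<x\le y$, and $x^2+y^2\le1+s^2\le2$ by Cauchy--Schwarz. Hence $1/\eta=1/y-s/(2E^2)\ge1/2$. It follows that $\tilde r_1\ge0.99\,r_1$ and $x/y=\tilde r_1/\tilde r_2\ge10^3s$. Together with $x\le x^2+y^2$, this yields
\begin{equation}\label{eq:xy}
x\le1,\qquad y\le\sqrt2,\qquad 10^3sy\le x\le2y^2 .
\end{equation}
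In particular $E^{k+1}\ge0.99E$. As $D_2\le sy\le0.95x$, \eqref{eq:min} gives $r_2^{k+1}=E^{k+1}\ge r_1^{k+1}>0$. As $D_1=x\tilde r_1/E$, it also gives
\[
r_1-r_1^{k+1}\ge\frac{0.99D_1}{2r_1}\ge\frac{0.99^2x}{2E},
\qquad\text{so}\qquad
E-E^{k+1}\le\frac{0.95x}{0.99\cdot2E}\le0.98\,(r_1-r_1^{k+1}).
\]
This proves \eqref{eq:inv} at step $k+1$. Also, $s_k$ decreases and $\sum_kx_k\le500^2/0.95$.

\emph{The loss.} Put $f_k=(E^k)^2-1/4>99$, and define
\[
(a_0,b_0)=(f_0+5,\,0),\qquad (a_{k+1},b_{k+1})=(a_k-x_k,\,b_k-y_k).
\]
Let $h$ be the $C^1$ function that is cubic on each $[b_{k+1},b_k]$ and satisfies $h(b_k)=0.05\sum_{j<k}x_j$ and $h'(b_k)=s_k$. A cubic with increment $\delta$ and end slopes $m_0,m_1$ on an interval of length $y$ has second derivative at most $6|\delta|/y^2+6\max_j|m_j|/y$ in absolute value. So \eqref{eq:xy} gives $|h''|\le0.7$. It follows that $|h'|\le s_k+0.7y_k/2\le1$ on each piece, and that $h$ is bounded. Extend $h$ beyond each finite end of its domain by bringing its slope to zero at rate $0.7$ and then keeping $h$ constant. The extension is bounded and obeys the same derivative bounds.

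Let $\Phi(t)=t_+^2/20$ for $t\le10$ and $\Phi(t)=t-5$ for $t\ge10$, where $t_+=\max\{t,0\}$. With $a=W_{11}$ and $b=W_{22}$, set
\[
f(W)=\Phi\bigl(a+h(b)\bigr)+\tfrac1{20}(a-a_0)_+^2 .
\]
Then $f_*=0$, so (A2) holds. The function $\Phi'$ is $0.1$-Lipschitz with values in $[0,1]$. Hence $\nabla f$ is Lipschitz with constant at most $0.1\cdot2+0.7+0.1=1$, which is (A1).

For (A3), write $t=a+h(b)$ and $u=(a-a_0)_+/10$, so that $\partial_af=\Phi'(t)+u$. If $t\le10$, then $f=5\Phi'(t)^2+5u^2\le5(\partial_af)^2$. If $t>10$, then for a constant $C$,
\[
f\le a_0+\sup h+10u+5u^2\le C(1+u)^2=C(\partial_af)^2 .
\]

Finally, at $W^k=\operatorname{diag}(a_k,b_k)$ we have $t=f_k+5>10$. Thus $f(W^k)=f_k$ and $\nabla f(W^k)=\operatorname{diag}(1,s_k)$. The prescribed sequence is therefore a run of the method on $f$, and $\|G^k\|\ge1$ throughout.
\end{proof}

\section{Conclusion and Future Work}

With the step size of its convergence theorem, the Muon--RSAV update is $-\tau/L$ times a projection of the gradient. This identity reduces monotonicity, stationarity and the sharp linear rate to the single inequality \eqref{eq:descent}. The printed statement needs three corrections, each forced by an example. For $\tau\le2\psi$, the relaxation is exact and no alignment hypothesis is needed.

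Two questions remain. We have not determined all pairs $(\tau,\psi)$ for which the alignment hypothesis can be dropped. Also, like the analysis in \cite{LZL}, ours does not cover the implemented optimizer with momentum and gradient normalization.

\end{document}
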